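# Maximal Memory Capacity of Extremely Diluted Balanced Networks with Order-Invariant Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many random patterns a randomly wired network obeying Dale's law can retain when both the neuron and the learning rule are chosen optimally. The number of neurons tends to infinity first, and connectivity and time follow in any order. The rule may be any pairwise rule with bounded fourth moment that ignores the order of the patterns. The neuron may be any uniformly Lipschitz unit with fading memory and a bounded nonnegative rate. Cues are transient and independent of the wiring. We find two explicit capacities. The smaller one bounds all networks of monotone neurons, however chaotic or oscillatory, and all networks with stationary activity. It is reached by stable persistent activity in one balanced inhibitory population. The larger one bounds the whole class and is reached by neurons modulated by a common clock. At coding level $1/2$ the two capacities are $1/4$ and $1/2$ patterns per connection.

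## Introduction

Since Hopfield's work [1], the capacity of attractor networks has mostly been computed for one neuron model and one learning rule at a time. Cortical models must also respect several constraints. Connections are sparse and asymmetric [2], rates are nonnegative, synapses obey Dale's law, and large inputs cancel to leave a balanced state [3, 4].

Ventura [5] combined these features in an inhibitory network with $C$ connections per neuron, $\alpha C$ patterns, lognormal synapses and a logistic transfer function. At infinite gain and coding level $1/2$, the mean field equations of [5] give a critical load of about $0.12$. Since a high gain destabilizes fixed points, that work closes by asking which gain gives the largest capacity compatible with stability, as an estimate of the maximal biological capacity.

Behind this lies a broader question: how much can be stored if the whole neuron and the whole learning rule are free? Fixed-point equations cannot answer it, because retrieval states may be chaotic [6, 7] or oscillatory. Whether working memory relies on persistent or on dynamic activity is itself debated [8, 9].

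We answer the question in the limit of extreme dilution, for order-invariant rules, Lipschitz neurons with fading memory, and transient cues. There are two sharp thresholds, a *persistent capacity* $\alpha_{\rm p}$ and a *dynamic capacity* $\alpha_{\rm d}$, with $\alpha_{\rm p}<\alpha_{\rm d}\le2\alpha_{\rm p}$. To exceed $\alpha_{\rm p}$, a network needs both non-monotone neurons and non-stationary activity.

Chapter 1 reviews earlier work and states the results. Chapter 2 derives the statistics of the local fields for an arbitrary rule. Chapter 3 proves the upper bounds. Chapter 4 builds the networks that reach them and treats the sparse coding limit.

## Chapter 1. From One Balanced Network to a Class of Networks

### 1.1 Earlier Work

Diluted networks were solved in [2], and capacities for particular low-activity units were computed in [10, 11]. The signal-to-noise treatment of nonlinear synapses goes back to [12] and was applied to balanced networks in [4, 5]. Sign constraints are known to halve the capacity of a perceptron [13]. Rigorous limits for balanced dynamics, in a different model, appear in [14].

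Two lines of work are closest to ours. Meilijson and Ruppin [15] showed that a threshold-sigmoid optimizes retrieval in sparse Hebbian networks. Our optimal transfer function has this shape, which we do not claim as new. Celentano, Montanari and Wu [16, 17] proved that Bayesian message passing is optimal among first-order algorithms with a fixed number of iterations, and [18] uses it to reconstruct memories from rectified synapses. Our bound involving $\Psi_{\rm d}$ is a network counterpart of their theorem.

That argument gives each unit its whole input history and allows signed combinations of it, so it cannot detect the cost of nonnegative rates. The main new step here is a closed inequality for nonnegative combinations. We also treat all order-invariant rules at once, at arbitrarily late times, and realize the bounds in balanced continuous-time dynamics.

### 1.2 Description of the Model

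Fix a coding level $f\in(0,1/2]$ and a load $\alpha>0$, and let $P/C\to\alpha$. Each of $N$ neurons carries three independent *marks*, drawn independently across neurons:

- a vector $\xi_i\in\{0,1\}^P$ of independent Bernoulli($f$) entries;
- a cell class $\tau_i$ in a finite set;
- a private noise $\omega_i$.

Connections $c_{ij}$ are independent Bernoulli($C/N$). Given the marks, the efficacies $w_{ij}$ are independent, with a law depending only on $(\tau_i,\xi_i,\tau_j,\xi_j)$. This law is the *learning rule*. The dynamics is

$$
h_i(t)=\eta_i(t)+\int_0^te^{-(t-s)}\Big[\sqrt C\,h_{\rm ext}-\frac1{\sqrt C}\sum_jc_{ij}w_{ij}\nu_j(s)\Big]ds,\qquad \nu_i(t)=\Phi_t(h_i;\tau_i,\omega_i).\tag{1}
$$

The *neuron* $\Phi$ is a measurable functional of the continuous path $h_i$. The input $h_{\rm ext}$ is locally bounded and may depend on time and class. Everything may depend on $C$, provided the following hold with a constant $L\ge1$ independent of $C$.

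- **(H1) Dale's law.** According to $\tau_j$, either $w_{ij}\ge0$ or $w_{ij}\le0$. Also $\mathbb Ew_{ij}^4\le L$.
- **(H2) Order invariance.** The rule is unchanged when one permutation of the patterns is applied to both $\xi_i$ and $\xi_j$.
- **(H3) Nonnegative rates and fading memory** (cf. [19]). We have $0\le\Phi_t\le L$ and
$$|\Phi_t(h)-\Phi_t(h')|\le L\sup_{s\le t}e^{-(t-s)/L}|h(s)-h'(s)|.$$
- **(H4) Transient cue.** The path $\eta_i$ is continuous, depends only on the marks of $i$, and satisfies $\mathbb E\sup_te^{t/L}|\eta_i(t)|\le L$.

An initial condition corresponds to $\eta_i(t)=h_i(0)e^{-t}$, and it may involve all the patterns. The multimemory model of [5] satisfies these hypotheses at every finite gain. Some form of (H2) and (H3) is unavoidable: a rule could ignore most patterns, and a bistable cell could retain the cue without synapses.

We let $N\to\infty$ at fixed $C$ and $t$. We write $\langle\cdot\rangle$ for limiting site averages and for expectations, and $\|X\|=\langle X^2\rangle^{1/2}$. The overlaps are

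$$m^\mu(t)=\langle\zeta^\mu\nu(t)\rangle,\qquad \zeta^\mu=\frac{\xi^\mu-f}{\sqrt{f(1-f)}}\in\{\zeta_-,\zeta_+\},\qquad \zeta_-<0<\zeta_+.$$

Neurons are *monotone* if $h\le h'$ implies $\Phi_t(h)\le\Phi_t(h')$.

Activity is *stationary at times* $t_C\to\infty$ if, for all fixed $s,\theta\ge0$, the conditional means given $(\tau,\xi)$ of

$$\nu(t_C-\theta)-\nu(t_C)\quad\text{and}\quad\nu(t_C-\theta)\nu(t_C-\theta-s)-\nu(t_C)\nu(t_C-s)$$

tend to zero in probability. This covers equilibria and stationary chaos.

### 1.3 The Two Capacities

Let $\zeta$ be distributed as $\zeta^\mu$, let $z$ be an independent standard Gaussian, and put

$$y=\sqrt\lambda\,\zeta+z,\qquad M(y)=\mathbb E[\zeta\mid y],\qquad\Psi_{\rm p}(\lambda)=\langle M_+^2\rangle,\qquad\Psi_{\rm d}(\lambda)=\langle M^2\rangle,$$

where $M_\pm=\max(\pm M,0)$. For $\bullet\in\{{\rm p},{\rm d}\}$, let $q_\bullet(\alpha)$ be the largest solution of $q=\Psi_\bullet(q/2\alpha)$. It vanishes for $\alpha>\alpha_\bullet:=\sup_{\lambda>0}\Psi_\bullet(\lambda)/2\lambda$. Explicitly, with $\Lambda=e^{\ell z-\ell^2/2}$,

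$$
\alpha_{\rm p}=\sup_{\ell>0}\frac1{2\ell^2}\Big\langle\frac{(\Lambda-1)_+^2}{1-f+f\Lambda}\Big\rangle,\qquad
\alpha_{\rm d}=\sup_{\ell>0}\frac1{2\ell^2}\Big\langle\frac{(\Lambda-1)^2}{1-f+f\Lambda}\Big\rangle.\tag{2}
$$

Below, $o(1)$ refers to $C\to\infty$, and $K,c$ are positive constants independent of $C$.

**Theorem 1 (upper bounds).** *Assume (H1)–(H4). For any times $t_C\to\infty$ and any indices $\mu=\mu_C$,*

$$\limsup_{C\to\infty}\big[m^\mu(t_C)^2-q\,\langle\nu(t_C)^2\rangle\big]\le0\tag{3}$$

*with $q=q_{\rm d}(\alpha)$. If the neurons are monotone, or if the activity is stationary at the times $t_C$, then (3) holds with $q=q_{\rm p}(\alpha)$. In particular, all overlaps vanish for $\alpha>\alpha_{\rm d}$, and in the last two cases for $\alpha>\alpha_{\rm p}$.*

**Theorem 2 (optimal networks).** *The following are realized under (H1)–(H4) by one inhibitory population with constant $h_{\rm ext}$. The cue for pattern $\mu$ depends only on $\xi_i^\mu$ and $\omega_i$.*

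*(a) For every $\alpha<\alpha_{\rm p}$ there are $q>0$ and a network with $\nu=\phi(h)$, $\phi$ nondecreasing, in which each pattern $\mu$ has a cue and a time-independent activity $\nu^*$ such that, uniformly in $t$,*

$$\|\nu(t)-\nu^*\|\le Ke^{-ct}+o(1),\tag{4}$$

$$\langle\nu^*\rangle\to h_{\rm ext}/\langle w\rangle,\qquad\langle\zeta^\mu\nu^*\rangle\to q,\qquad\langle\nu^{*2}\rangle\to q.$$

*For almost every such $\alpha$ one can take $q=q_{\rm p}(\alpha)$, so that (3) is an equality.*

*This state is stable. There are $t_0,\delta>0$ such that an extra field $\eta'$, which depends on the marks in any way, vanishes until $t_0$ and satisfies $\|\eta'\|\le\delta$ and $\|\dot\eta'\|\le1$, adds at most $K\sup_{s\le t}e^{-c(t-s)}\|\eta'(s)\|$ to the bound (4).*

*(b) For every $\alpha<\alpha_{\rm d}$ there is a network of neurons modulated by a common periodic clock in which, after the cue for any pattern $\mu$, $|m^\mu(t)|\ge c$ for all large $t$ and $C$.*

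**Theorem 3 (values).** *We have $\alpha_{\rm p}<\alpha_{\rm d}\le2\alpha_{\rm p}$. At $f=1/2$, $\alpha_{\rm p}=1/4$ and $\alpha_{\rm d}=1/2$. The capacity $\alpha_{\rm p}$ is nonincreasing in $f$, and*

$$\alpha_{\rm p}\sim\alpha_{\rm d}\sim\frac1{4f\ln(1/f)}\qquad(f\to0).$$

## Chapter 2. Study of the Local Fields

We first pass to a tree. We then show that an order-invariant rule acts through three numbers per pair of neuron types. The last section collects the properties of $M$ that we need.

### 2.1 The Limit of Extreme Dilution

Consider a rooted tree in which every vertex has a Poisson($C$) number of presynaptic children, with marks and efficacies drawn as above. A *tree variable* $v$ is a measurable function of this tree, and $v_j$ is its value on the subtree of child $j$.

Equation (1) has a unique solution on the tree, and site averages converge in probability to expectations at the root. To see this, start the Picard iteration from $\nu=0$. By (H3), the $l$-th increment up to time $t$, and the distance of the $l$-th iterate from any solution, are at most $L(Lt)^lS_l/l!$. Here $S_l$ sums $\prod(|w|/\sqrt C)$ over walks of length $l$ ending at the vertex.

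On the tree, $\langle S_l\rangle$ grows at most exponentially, since $(\tau,\xi)$ takes finitely many values. This gives existence and uniqueness. The $l$-th iterate and $S_l$ depend only on the incoming neighbourhood of depth $l$. For two fixed neurons these neighbourhoods converge in total variation to independent trees. Letting $N\to\infty$ and then $l\to\infty$ proves the claim.

With $\mathcal Wv=-C^{-1/2}\sum_jw_jv_j$, the field at the root is

$$h(t)=\eta(t)+\sqrt C\int_0^te^{-(t-s)}h_{\rm ext}\,ds+\mathcal Wv(t),\qquad\dot v=-v+\nu,\quad v(0)=0.\tag{5}$$

### 2.2 Statistics of the Input for an Arbitrary Rule

The *type* of a neuron is $u=(\tau,\bar\xi)$, where $\bar\xi=P^{-1}\sum_\mu\xi^\mu$. We write $\langle\cdot\rangle_u$ for conditioning on it. Let

$$\hat\zeta^\mu=\frac{\xi^\mu-\bar\xi}{\sqrt{\bar\xi(1-\bar\xi)}},\qquad Z_{ij}=-\frac{\sqrt{P-1}}P\sum_\mu\hat\zeta_i^\mu\hat\zeta_j^\mu,$$

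with $\hat\zeta=0$ if $\bar\xi\in\{0,1\}$. Otherwise, given the two types, $-Z$ is a hypergeometric variable standardized to mean zero and variance one. For postsynaptic type $u$ and presynaptic type $u'$, set

$$\bar w_{uu'}=\langle w\rangle_{uu'},\qquad A_{uu'}=\langle wZ\rangle_{uu'},\qquad g_{uu'}^2=\langle w^2\rangle_{uu'}.$$

Call $u$ *typical* if $|\bar\xi-f|\le P^{-1/3}$, which has probability $1-o(1)$. Call it *$B$-regular* if, in addition, an incoming synapse satisfies $\langle w^4\rangle_u\le B$.

We always have $A^2\le g^2$. Since $w$ has one sign, we even have $A^2\le g^2\max_\pm\langle Z_\pm^2\rangle_{uu'}$. For typical pairs, $Z$ converges to a standard Gaussian and has variance one, so both moments tend to $1/2$. Thus, uniformly over typical pairs,

$$A_{uu'}^2\le\big(\tfrac12+o(1)\big)g_{uu'}^2.\tag{6}$$

Let $\alpha_C=P^2/(C(P-1))\to\alpha$, and define

$$b_u(v)=-\sqrt C\sum_{u'}\mathbb P(u')\bar w_{uu'}\langle v\rangle_{u'},\qquad a_u^\mu(v)=\frac1{\sqrt{\alpha_C}}\sum_{u'}\mathbb P(u')A_{uu'}\langle\hat\zeta^\mu v\rangle_{u'},$$

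$$\Delta_u(v,v')=\sum_{u'}\mathbb P(u')g_{uu'}^2\langle vv'\rangle_{u'}.$$

**Lemma 4.** *Fix $B$ and $n$. Let $u$ be $B$-regular, and let $v^1,\dots,v^n$ be tree variables bounded by a fixed constant. Then $\sum_\mu a_u^\mu(v^l)^2\le K$. Conditionally on $u$, one can construct a centred Gaussian vector $X$ with covariance $\Delta_u(v^l,v^{l'})$, independent of the marks of the root, such that*

$$\mathcal Wv^l=b_u(v^l)+\sum_\mu a_u^\mu(v^l)\hat\zeta^\mu+X^l+o(1)\quad\text{in }L^2,$$

*uniformly in $u$ and in the variables.*

*Proof.* The conditional covariance matrix of $\hat\zeta$ has norm at most $P/(P-1)$, which gives the first claim.

Functions on $\{\xi:\bar\xi\text{ fixed}\}$ decompose without multiplicity into absolutely irreducible representations $H_l$ of the symmetric group. These have $l\le P/2$ and dimension $\binom Pl-\binom P{l-1}$, and their isomorphism class is determined by $l$ [20]. The space $H_0$ consists of constants, $H_1$ is spanned by the $\hat\zeta^\mu$, and $\dim H_l\ge cP^2$ for $l\ge2$.

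For given types, the kernel $\mathbb E[w\mid\xi_i,\xi_j]$ commutes with permutations, by (H2). By Schur's lemma it acts on $H_l$ as $\theta_l$ times an isometry. Its Hilbert–Schmidt norm gives

$$\sum_l\theta_l^2\dim H_l\le g_{uu'}^2.$$

Its components $l=0,1$ are $\bar w_{uu'}$ and $A_{uu'}Z$, and the rest has operator norm at most $Kg_{uu'}/P$. Multiplying by $-\sqrt C$, we see that the first two terms in the statement give the conditional mean of $\mathcal Wv^l$ up to $O(C^{-1/2})$ in $L^2$.

Given the marks of the root, the fluctuation is a compensated Poisson sum with covariance $\Sigma^{ll'}=\mathbb E[w_j^2v_j^lv_j^{l'}\mid\tau,\xi]$. Applying the same decomposition to $w^2$ and keeping only $H_0$ gives $\Sigma=\Delta_u+O(P^{-1/2})$ in $L^2$.

Put $Q=\mathbb E[w^4\mid\tau,\xi]$. The logarithm of the characteristic function at $\theta$ differs from the Gaussian one by at most $K|\theta|^3Q^{3/4}/\sqrt C$, and the fourth moment is at most $KQ$. So on $\{Q\le B'\}$ the quadratic Wasserstein distance to $N(0,\Sigma)$ tends to zero uniformly. The complement contributes at most $KB/\sqrt{B'}$ to its mean square. Let $B'\to\infty$, and couple optimally to $N(0,\Delta_u)$ given the marks. ∎

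### 2.3 The Scalar Problem

Fix $\lambda>0$. Take $(\Psi,\phi)=(\Psi_{\rm p},M_+)$ or $(\Psi_{\rm d},M)$, so that $\langle\zeta\phi\rangle=\langle\phi^2\rangle=\Psi(\lambda)$. Put $\chi=\langle\phi'\rangle$. Let $\langle\cdot\rangle'$ and $\mathrm{Cov}'$ refer to the law tilted by $\phi'(y)/\chi$.

**Lemma 5.**

1. *$\langle M_-^2\rangle\le\langle M_+^2\rangle$, with equality at $f=1/2$.*
2. *$\Psi$ is continuous on $[0,\infty)$ and $C^1$ on $(0,\infty)$, and $\lambda\Psi'(\lambda)=\langle\phi'^2\rangle$.*
3. *$\chi\,\mathrm{Cov}'(\phi,y)\le\langle\phi'^2\rangle$.*
4. *$\sqrt\lambda\,\chi<\Psi(\lambda)$.*

For $\Psi_{\rm d}$, part 2 is a known identity [21].

*Proof.* Put $\ell^2=\lambda/(f(1-f))$. The log-likelihood ratio $x$ of the two values of $\zeta$ is affine in $y$ with slope $\ell$. Given $\zeta=\zeta_-$, it has the law of $\ln\Lambda$. With $D_f(x)=fe^{x/2}+(1-f)e^{-x/2}$, its unconditional density is proportional to $D_f(x)e^{-x^2/2\ell^2}$, and

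$$M=2\sqrt{f(1-f)}\,\frac{\sinh(x/2)}{D_f(x)},\qquad M'=\sqrt\lambda\,\mathrm{Var}(\zeta\mid y)=\frac{\sqrt\lambda}{D_f(x)^2}.\tag{7}$$

This gives (2) and the continuity of $\Psi$. Part 1 follows because $D_f(-x)\ge D_f(x)$ for $x>0$.

For part 2, $\Psi$ is the maximum of $\langle2\zeta\psi(y)-\psi(y)^2\rangle$ over nonnegative, respectively all, functions $\psi$. It is attained at $\phi$. By the envelope theorem, its derivative in $\sqrt\lambda$ is $2\langle\zeta(\zeta-\phi)\phi'\rangle=2\langle\phi'^2\rangle/\sqrt\lambda$.

For part 3, the tilted density of $x$ is proportional to $e^{-x^2/2\ell^2}/D_f(x)$, restricted to $x>0$ in the rectified case. In terms of $y$ it is $e^{-y^2/2-U(y)}$ with $U$ convex. Since $\phi$ and $U'$ are nondecreasing,

$$\mathrm{Cov}'(\phi,y)\le\mathrm{Cov}'(\phi,y+U')\le\langle\phi'\rangle'.$$

The last step is integration by parts. In the rectified case the boundary term is negative, because $\phi$ vanishes at the boundary.

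For part 4 with $\phi=M$, we have $\sqrt\lambda\chi=\lambda(1-\Psi_{\rm d})$. Also $\Psi_{\rm d}>\lambda/(1+\lambda)$, because $M$ strictly improves on the best linear estimator. This proves the claim, and by symmetry also the claim for $M_+$ at $f=1/2$. In general,

$$\frac{\Psi_{\rm p}}{\sqrt\lambda\chi}=\frac{\langle4\sinh^2(x/2)\rangle'}{\ell^2}.$$

At fixed $\ell$, the ratio $D_{1/2}/D_f$ is nondecreasing on $x>0$. Hence the right side is at least its value at $f=1/2$. ∎

## Chapter 3. Upper Bounds on the Capacity

We measure how well a pattern can be read from weighted time averages of a neuron's recent activity. This quantity turns out to bound itself, so the dynamics need not be solved.

### 3.1 An Order Parameter for Arbitrary Activity

Relabel the patterns so that $\mu_C=1$. Write $\nu_s=\nu(t_C-s)$ and $\nu_k=\int\nu_s\,k(ds)$ for a signed measure $k$, and define $v_s,v_k$ likewise. Put

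$$J_u(U)=2|\langle\hat\zeta^1U\rangle_u|-\langle U^2\rangle_u\le1,\qquad V_{\rm d}=\lim_{R\to\infty}\limsup_{C\to\infty}\sum_u\mathbb P(u)\sup_kJ_u(\nu_k).$$

The supremum is over measures on $[0,R]$ with density bounded by $R$ in absolute value. Define $V_{\rm p}$ in the same way with $k\ge0$. Define $\bar V_\bullet\ge V_\bullet$ by replacing the density bound with a bound $R$ on the total variation.

**Proposition 6.**

1. $\bar V_{\rm d}\le\Psi_{\rm d}(V_{\rm d}/2\alpha)$.
2. $\bar V_{\rm p}\le\Psi_{\rm p}(V_{\rm d}/2\alpha)$.
3. *For monotone neurons,* $\bar V_{\rm p}\le\Psi_{\rm p}(V_{\rm p}/2\alpha)$.

### 3.2 Derivation of the Inequalities

In parts 1 and 2, let $V=V_{\rm d}$ and call every signed measure *admissible*. In part 3, let $V=V_{\rm p}$ and call only nonnegative measures admissible.

Fix $R$, $B$, $\varepsilon>0$ and $\lambda>V/2\alpha$. We consider $B$-regular types $u$ with $\langle\sup_te^{t/L}|\eta|\rangle_u\le B$. The other types have probability at most $2L/B+o(1)$. Constants $K_R$ depend only on $R,L,f$.

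**Step 1: the signal in the input.** We claim that for any $R_1$ and all large $C$,

$$2|a_u^1(v_k)|-\Delta_u(v_k,v_k)\le\lambda\tag{8}$$

for all admissible $k$ on $[0,R_1]$ with total variation at most $R_1$.

The left side is at most the average over $u'$ of

$$T_{u'}=2\alpha_C^{-1/2}|A_{uu'}|\,|\langle\hat\zeta^1v_k\rangle_{u'}|-g_{uu'}^2\langle v_k^2\rangle_{u'}.$$

Whenever $A_{uu'}^2\le\kappa g_{uu'}^2$,

$$T_{u'}\le\frac\kappa{\alpha_C}J_{u'}(\theta v_k),\qquad\theta=g_{uu'}\sqrt{\alpha_C/\kappa}.$$

Types $u'$ that are atypical or have $g_{uu'}>B'$ carry probability at most $B/B'^4+o(1)$. For them we take $\kappa=1$ and get $T_{u'}\le1/\alpha_C$. For the others, (6) allows $\kappa=1/2+o(1)$, and $\theta$ is bounded.

By (5), $\theta v_k$ differs by at most $\theta R_1Le^{R_1-R'}$ from $\nu_{k'}$, where $k'$ has density $\theta\int_{[0,s]}e^{s'-s}k(ds')$ on $[0,R']$. This measure is admissible, and its density is bounded by $R'$ for large $R'$. Choosing $B'$ and then $R'$ large, (8) follows from the definition of $V$.

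**Step 2: a Gaussian description.** Given $u$, the field (5) is the sum of a deterministic path, the cue, and $y(t)=\mathcal Wv(t)-b_u(v(t))$. The deterministic path may be of order $\sqrt C$. We absorb it into the neuron, which preserves (H3) and monotonicity.

Since $|v|,|\dot v|\le L$, Lemma 4 bounds $y(t)$ and $\dot y(t)$ in $L^2$, uniformly in $t$. For $s\in[0,R]$, drop the cue and replace $y$ by its linear interpolation at the times $t_C-s-jT/n$, $0\le j\le n$, continued by constants. By (H3), this changes $\nu_s$ in $L^1$ by at most

$$K\big(T/\sqrt n+e^{-T/L}+e^{-(t_C-R)/L}\big).$$

The three terms come from the window, the earlier past and the cue. Choose $T$ and $n$ so that this is below $\varepsilon$ for large $C$. Then $\nu_s$ is approximated by a function $F_s$ of $\omega$ and of $n+1$ values of $y$. This function lies in $[0,L]$, is $L$-Lipschitz in the maximum norm, and is nondecreasing in part 3.

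We next separate pattern 1 from the others. If $\xi^1=1$, move this entry to a uniformly chosen empty coordinate, and otherwise do nothing. Given $u$, the resulting vector is independent of $\xi^1$. The chosen coordinate is uniform on $\{2,\dots,P\}$, so $\sum_{\mu\ge2}a_u^\mu(v_s)\hat\zeta^\mu$ changes by $O(P^{-1/2})$ in $L^2$. Call the modified sum $Y_s$. We may also replace $\hat\zeta^1$ by a copy of $\zeta$, at a cost $o(1)$.

Now take a measure $k$ from the definition of $\bar V$. By sampling from $|k|$, we may assume that it has finite support. Let $S\subset[0,R+T]$ be the set of all its interpolation points, and set

$$U=\sum_sk_sF_s(a\zeta+Y+X;\omega).$$

Here $a=(a_u^1(v_s))_{s\in S}$, the Gaussian vector $X$ has covariance $\Delta=(\Delta_u(v_s,v_{s'}))$, and $\zeta,Y,X,\omega$ are independent.

Each term of $J_u(\nu_k)$ involves at most two windows. We therefore need Lemma 4 for only $2n+2$ variables, however large $S$ is. Uniformly in $k$,

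$$J_u(\nu_k)\le2|\langle\zeta U\rangle|-\langle U^2\rangle+K_R\varepsilon+o(1).\tag{9}$$

Replacing $(\zeta,a)$ by $(-\zeta,-a)$ if necessary, we drop the absolute value.

**Step 3: duality.** Choose $R_1\ge\max(R+T,\lambda/2\varepsilon)$. Let $k^*$ maximize $2a\cdot k'-k'\cdot\Delta k'$ over admissible $k'$ on $S$ of total variation at most $R_1$. Put

$$a^*=\Delta k^*,\qquad\lambda^*=k^*\cdot\Delta k^*,\qquad\beta=(a-a^*)\cdot k^*.$$

Optimality gives $(a-a^*)\cdot k'\le\beta$ for every competitor $k'$, and $k'=0$ gives $\beta\ge0$. The maximum equals $2\beta+\lambda^*$, which is at most $\lambda$ by (8). So $\lambda^*\le\lambda$, and testing with point masses of size $R_1$ gives

$$|a_s-a_s^*|\le\varepsilon\ \text{ in parts 1 and 2},\qquad a_s\le a_s^*+\varepsilon\ \text{ in part 3}.$$

At a further cost $K_R\varepsilon$ in (9), we may assume $a=a^*$, respectively $a\le a^*$.

For the observation $a^*\zeta+X$, the statistic $k^*\cdot(a^*\zeta+X)=\lambda^*\zeta+\sqrt{\lambda^*}z$ is sufficient. Indeed, $X-a^*(k^*\cdot X)/\lambda^*$ is independent of $k^*\cdot X$, and $a^*=0$ if $\lambda^*=0$. Thus

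$$M^*=\mathbb E[\zeta\mid a^*\zeta+X,Y,\omega]$$

has the law of $M$ or $-M$ at parameter $\lambda^*$. By Lemma 5, $\langle M^{*2}\rangle\le\Psi_{\rm d}(\lambda)$ and $\langle(M^*)_+^2\rangle\le\Psi_{\rm p}(\lambda)$.

**Step 4: comparison.** If $a=a^*$, then

$$2\langle\zeta U\rangle-\langle U^2\rangle=\langle2M^*U-U^2\rangle.$$

This is at most $\langle M^{*2}\rangle$ in general, and at most $\langle(M^*)_+^2\rangle$ when $U\ge0$. These are the bounds for parts 1 and 2.

In part 3 we know only that $a\le a^*$, and the input history may be far more informative than $a^*\zeta+X$. Since $U\ge0$,

$$2\langle\zeta U\rangle-\langle U^2\rangle=2\int_0^\infty\big\langle(\zeta-\theta)\mathbf 1_{U>\theta}\big\rangle\,d\theta.$$

Let $\zeta_{\min}<0<\zeta_{\max}$ be the two values of $\zeta$. Obtain $U^*$ from $U$ by replacing $a\zeta$ with $a\zeta_{\min}+a^*(\zeta-\zeta_{\min})$. Then $U^*=U$ when $\zeta=\zeta_{\min}$. By monotonicity, $U^*\ge U$ when $\zeta=\zeta_{\max}$. Moreover, $U^*$ is a function of $(a^*\zeta+X,Y,\omega)$. Hence, for $\theta<\zeta_{\max}$,

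$$\big\langle(\zeta-\theta)\mathbf 1_{U>\theta}\big\rangle\le\big\langle(\zeta-\theta)\mathbf 1_{U^*>\theta}\big\rangle\le\big\langle(M^*-\theta)_+\big\rangle.$$

For larger $\theta$ the left side is nonpositive. Integration gives the bound $\langle(M^*)_+^2\rangle$.

Average over $u$, and let $C\to\infty$, $\varepsilon\to0$, $B\to\infty$, $R\to\infty$ and $\lambda\downarrow V/2\alpha$. This proves Proposition 6. ∎

### 3.3 Stationary Activity and the Proof of Theorem 1

For stationary activity, $V_{\rm d}=V_{\rm p}$. To prove this, take a density $k$ on $[0,R]$ with $|k|\le R$. Let $\bar k$ be the average of its shifts by $\theta\in[0,H]$, where $H>R$.

By stationarity, shifts preserve $\langle\hat\zeta^1\nu_k\rangle_u$ and $\langle\nu_k^2\rangle_u$ up to errors. By dominated convergence, the supremum of these errors over $k$ vanishes on average over $u$ and $\theta$. Convexity of the square then gives $J_u(\nu_k)\le J_u(\nu_{\bar k})$ up to the same errors.

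The density $\bar k$ is constant on $[R,H]$ and has total variation at most $2R^3/H$ elsewhere. Since $J_u$ is even, we may replace it by a nonnegative density at a cost $K_R/H$. Letting $H\to\infty$ and then $R\to\infty$ gives $V_{\rm d}\le V_{\rm p}$, and the reverse inequality is trivial.

In each case of Theorem 1, Proposition 6 now gives

$$V_\bullet\le\bar V_\bullet\le\Psi_\bullet(V_\bullet/2\alpha)$$

for the relevant $\bullet$. As $\Psi_\bullet$ is continuous, nondecreasing and bounded, it follows that $V_\bullet\le q_\bullet$, and then that $\bar V_\bullet\le q_\bullet$. Take $k=\theta\delta_0$ and use $\|\hat\zeta^1-\zeta^1\|\to0$. For every $\theta>0$,

$$2\theta|m^1(t_C)|-\theta^2\langle\nu(t_C)^2\rangle\le q_\bullet+o(1).$$

Passing to convergent subsequences and optimizing over $\theta$ gives (3). ∎

*Remark.* Dale's law entered only through (6). If a rule satisfies (6) with $\kappa$ in place of $1/2$, the thresholds in the upper bounds become $2\kappa\alpha_\bullet$. In [5] the efficacy is $\exp(\mu_z+\sigma_zz_{ij})$, where $z_{ij}=(1+o(1))Z_{ij}+o(1)$ for typical pairs. Since $Z$ has uniformly bounded exponential moments [22], $\kappa=\sigma_z^2e^{-\sigma_z^2}\le1/e$. At $f=1/2$, no fixed gain therefore takes that network beyond $1/(2e)\approx0.18$, even in its chaotic phase.

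## Chapter 4. Balanced Networks of Maximal Capacity

We construct the persistent and the dynamic network together. In the dynamic case we first allow signed rates, and remove them in Section 4.5.

### 4.1 Description of the Model

Take $(\Psi,\phi)$ as in Section 2.3, and choose $\lambda>0$ such that

$$\rho^2:=\frac{\lambda\Psi'(\lambda)}{\Psi(\lambda)}<1.\tag{10}$$

Set $q=\Psi(\lambda)$, $\alpha=q/2\lambda$, $r=\langle\phi(y)\rangle$, $\bar w=(\pi q)^{-1/2}$ and $h_{\rm ext}=\bar wr$. Let $\nu=\phi(h)$, and let $\omega$ be standard Gaussian. The rule is rectified anti-Hebbian learning with a normalization:

$$w_{ij}=\bar w\,\frac{(Z_{ij})_+}{\langle Z_+\rangle_{uu'}}\ \text{ for typical pairs},\qquad w_{ij}=\bar w\ \text{ otherwise}.$$

It has bounded fourth moments [22], and $\bar w_{uu'}=\bar w$ exactly. For typical pairs, $g^2\to1/q$ and $A\to1/\sqrt{2q}$. By Lemma 5, $\rho^2=\langle\phi'^2\rangle/q$. This is the limit of the stability parameter $\langle w^2\rangle\langle\phi'^2\rangle$ of [5].

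These choices cover all the loads in Theorem 2. Condition (10) says that $\Psi/2\lambda$ has negative derivative, and this function tends to zero at infinity. By Sard's theorem, for almost every $\alpha<\alpha_\bullet$ the largest solution of $\Psi/2\lambda=\alpha$ satisfies (10), and then $q=q_\bullet(\alpha)$. Any smaller load is obtained by silencing synapses independently and rescaling $w$ and $h_{\rm ext}$, which amounts to lowering $C$.

We retrieve pattern 1. Write $\mathcal Wv=-\sqrt C\bar w\langle v\rangle+\mathcal Hv$. Lemma 4 gives, jointly and uniformly for any fixed number of bounded tree variables,

$$\mathcal Hv=\sum_\mu a^\mu(v)\zeta^\mu+X(v)+o(1),\qquad a^\mu(v)=\frac{\sqrt\lambda}q\big\langle(\zeta^\mu-\bar\zeta)v\big\rangle.\tag{11}$$

Here $\bar\zeta=P^{-1}\sum_\mu\zeta^\mu$, and $X$ is Gaussian, independent of the marks, with covariance $\langle vv'\rangle/q$. We used Bessel's inequality and the fact that $\hat\zeta^\mu=(1+o(1))(\zeta^\mu-\bar\zeta)$ for typical types. Atypical types contribute $o(1)$ in $L^2$.

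The $a^\mu$ sum to zero. If $v$ is symmetric in patterns $2,\dots,P$, these patterns therefore contribute only $o(1)$ to (11).

### 4.2 Balance and the Fixed Point

For $y$ in a bounded subset of $L^2$, the equation $\langle\phi(b+y)\rangle=r$ has a unique and bounded solution $\hat b(y)$. With probability bounded below, $\hat b+y$ lies in a fixed compact subset of $\{\phi'>0\}$. This follows from Chebyshev's inequality, together with $\mathbb P(\phi\ge r/2)\ge r/2\zeta_+$ in the rectified case. Hence

$$|\langle\phi(b+y)\rangle-r|\ge c\min(|b-\hat b(y)|,1).\tag{12}$$

So $\hat b$ and the balanced response $\mathcal B(y)=\phi(\hat b(y)+y)$ are Lipschitz on bounded subsets of $L^2$.

By (5), $h=b+y$, where $y=\eta+\mathcal Hv$ and

$$\dot b=-b+\sqrt C\bar w\big(r-\langle\phi(b+y)\rangle\big),\qquad b(0)=0.$$

In all uses below, $y(t)$ is bounded and uniformly continuous in $L^2$, uniformly in $C$, and $\hat b(y(0))=0$. Approximate $\hat b(y(t))$ within $\varepsilon$ by a function $\tilde b(t)$ whose Lipschitz constant does not depend on $C$. For large $C$, (12) shows that the drift points inwards whenever $|b-\tilde b|=2\varepsilon$. Therefore, uniformly in $t\ge0$,

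$$\dot v+v=\nu=\mathcal B(\eta+\mathcal Hv)+o(1).\tag{13}$$

We construct the retrieval state by iteration, in the spirit of [23]. Let $z,z'$ be jointly Gaussian, standard, and independent of $\zeta$. The Hermite expansion and the inequality $1-x^n\le n(1-x)$ on $[-1,1]$ give

$$\|\phi(\sqrt\lambda\zeta+z)-\phi(\sqrt\lambda\zeta+z')\|^2\le\rho^2q\,\|z-z'\|^2.\tag{14}$$

Put $v^0=\phi(\sqrt\lambda\zeta^1+\omega)$ and $v^{l+1}=\phi(\mathcal Hv^l)$. By induction from (11), $\mathcal Hv^l=\sqrt\lambda\zeta^1+z_l+o(1)$ with $z_l$ standard Gaussian. Then (14) gives $\|v^{l+1}-v^l\|\le K\rho^l+o(1)$.

Let $\nu^*=v^l$, with $l\to\infty$ slowly enough as $C\to\infty$. It satisfies

$$\mathcal H\nu^*=y^*+o(1),\qquad\nu^*=\phi(y^*)+o(1),\qquad y^*=\sqrt\lambda\zeta^1+z.$$

In particular it has the moments stated in Theorem 2(a).

### 4.3 An Analysis of the Stability of the Fixed Point

**Lemma 7.** *There is $\delta>0$ such that, if (13) holds, $\|v(t_0)-\nu^*\|\le2\delta$, and $\|\eta(t)\|\le2\delta$ for $t\ge t_0$, then uniformly in $t\ge t_0$,*

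$$\|\nu(t)-\nu^*\|\le Ke^{-c(t-t_0)}+K\sup_{t_0\le s\le t}e^{-c(t-s)}\|\eta(s)\|+o(1).$$

*Proof.* Put $d=v-\nu^*$ and $\epsilon=\|d\|$. Let $a=a^1(d)$, $a'=(a^\mu(d))_{\mu\ge2}$ and $\sigma=\langle\nu^*d\rangle/q$. At each time, (11) gives $\mathcal Hd=y'+o(1)$, where

$$y'=a\zeta^1+\sigma z+\sum_{\mu\ge2}a^\mu\zeta^\mu+X^\perp.$$

The Gaussian $X^\perp$ is independent of $z$ and of the marks, with variance at most $\epsilon^2/q$. The $L^4$ norm of $y'$ is at most $K\epsilon$.

The function $\phi$ is Lipschitz and has a bounded second derivative away from one point, and $y^*$ has a bounded density. By Hölder's inequality, the remainder in the linearization of $\mathcal B$ is $o(\epsilon)$ in $L^2$ as $\epsilon\to0$, uniformly in $C$. Thus

$$\dot d=-d+\phi'(y^*)\big(y'-\langle y'\rangle'\big)+O(\mathcal E),\qquad\mathcal E=o(\epsilon)+\|\eta\|+o(1).$$

Project this equation on the $\zeta^\mu$ and on $\nu^*$, using Bessel's inequality. The subtraction of $\bar\zeta$ in (11) costs $O(P^{-1/2})$, because the entries of $a'$ sum to $-a$. Using also $\|\phi'X^\perp\|\le\rho\epsilon$, we obtain

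$$\frac d{dt}\binom a\sigma=(\mathcal J-1)\binom a\sigma+O(\mathcal E),\qquad\dot a'=\Big(\frac{\sqrt\lambda\chi}q-1\Big)a'+O(\mathcal E),$$

$$\dot\epsilon\le-(1-\rho)\epsilon+K(|a|+|\sigma|+|a'|)+K\mathcal E,$$

where

$$\mathcal J=\frac\chi q\begin{pmatrix}\sqrt\lambda\,\mathrm{Cov}'(\zeta,\zeta)&\sqrt\lambda\,\mathrm{Cov}'(\zeta,z)\\ \mathrm{Cov}'(\phi,\zeta)&\mathrm{Cov}'(\phi,z)\end{pmatrix}.$$

Under the tilted law, the conditional mean of $\zeta$ given $y$ is $\phi(y)$. So $(\sqrt\lambda,1)$ is an eigenvector of $\mathcal J$, with eigenvalue $\theta_1=\chi\,\mathrm{Cov}'(\phi,y)/q$. Lemma 5(3) gives $\theta_1\le\rho^2$. By (7), the other eigenvalue is

$$\operatorname{tr}\mathcal J-\theta_1=\frac{\sqrt\lambda}q\big\langle\phi'\,\mathrm{Var}(\zeta\mid y)\big\rangle=\rho^2.$$

Both eigenvalues are below one. The overlaps $a'$ with the other patterns are damped, by Lemma 5(4).

Choose a norm $|\cdot|_*$ on $\mathbb R^2$ in which $e^{t(\mathcal J-1)}$ contracts exponentially. For large $K'$, the function

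$$\mathcal L=\epsilon+K'\big(|(a,\sigma)|_*+|a'|\big)$$

is comparable to $\epsilon$. While it is small, it satisfies $\dot{\mathcal L}\le-2c\mathcal L+K\|\eta\|+o(1)$. For small $\delta$ it therefore stays small. Integrating this inequality and using (13) proves the lemma. ∎

### 4.4 Retrieval from a Cue

We steer the network towards $\nu^*$ by keeping the signal and the variance of the field at their final values. For $t\le t_0$, put $t^-=(t-1/C)_+$ and

$$\eta(t)=\big[\sqrt\lambda-a^1(v(t^-))\big]\zeta^1+\big[1-\|v(t^-)\|^2/q\big]_+^{1/2}\,\omega.$$

The two coefficients are deterministic and are defined step by step, so they do not depend on the realized wiring. After $t_0$, let $\eta(t)=e^{-(t-t_0)}\eta(t_0)$. This cue satisfies (H4) and the requirements for (13).

Let $s(t)=(\|v\|/\sqrt q-1)_+$. On $[0,t_0]$, equation (11) and symmetry give

$$\eta+\mathcal Hv=\sqrt\lambda\zeta^1+(1+s)z_t+o(1),$$

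with $z_t$ standard Gaussian. By (13), $\dot s\le Ks+o(1)$. Since $s(0)=0$, we get $s=o(1)$.

The correlation of $z_t$ with $z$ is then $\langle v\nu^*\rangle/q+o(1)$. For $\Gamma=q-\langle v\nu^*\rangle$, inequality (14) gives

$$\dot\Gamma=-\Gamma+\tfrac12\|\nu-\nu^*\|^2+o(1)\le-(1-\rho^2)\Gamma+o(1).$$

Also $\|v-\nu^*\|^2\le2\Gamma+o(1)$ and $\|\eta\|\le K\|v-\nu^*\|^{1/2}+o(1)$. For a large fixed $t_0$, both $\|v(t_0)-\nu^*\|$ and $\|\eta(t_0)\|$ are below $\delta$. Lemma 7 now proves Theorem 2(a), including its stability statement. ∎

### 4.5 Rhythmic Memory

Now take $\phi=M$, so that $r=0$. We carry the signed rates on a clock $\varsigma(t)=(-1)^{\lfloor t/\vartheta\rfloor}$. Define

$$(\mathcal Sh)(t)=\varsigma(t)h(t)-2\sum_{1\le j\le t/\vartheta}(-1)^je^{-(t-j\vartheta)}h(j\vartheta).$$

This map multiplies the increments of $e^th(t)$ by $\varsigma(t)$, so it is an involution on continuous paths. The neuron

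$$\nu(t)=\zeta_++\varsigma(t)\,M\big((\mathcal Sh)(t)\big)$$

satisfies (H3) for each fixed $\vartheta>0$, because $|M|\le\zeta_+$.

Take $h_{\rm ext}=\bar w\zeta_+$, and put $\tilde h=\mathcal Sh$ and $\tilde\nu=M(\tilde h)$. The input current in (1) is $\zeta_+\mathcal H\mathbf 1+\varsigma\,\mathcal W\tilde\nu$. Hence

$$\tilde h(t)=\mathcal S\eta(t)+\zeta_+\mathcal H\mathbf 1\int_0^te^{-(t-s)}\varsigma(s)\,ds+\int_0^te^{-(t-s)}\mathcal W\tilde\nu(s)\,ds.$$

This is the signed network with one extra field. That field is the quenched noise caused by the baseline rate. It vanishes at $t=0$, is Lipschitz in time and symmetric in the patterns, and has norm $O(\vartheta)$.

Choose $\mathcal S\eta$ as in Section 4.4. Then $\eta$ again depends only on $\zeta^1$ and $\omega$, and decays like $e^{-t}$ after $t_0$. The errors in that section now vanish as $C\to\infty$ and then $\vartheta\to0$. For small fixed $\vartheta$, Lemma 7 gives

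$$\|\tilde\nu(t)-\nu^*\|\le Ke^{-ct}+K\vartheta+o(1).$$

Since $m^1(t)=\varsigma(t)\langle\zeta^1\tilde\nu(t)\rangle$, we have $|m^1(t)|\ge q/2$ for all large $t$ and $C$. This proves Theorem 2(b). ∎

### 4.6 Dense Coding and the Sparse Coding Limit

We prove Theorem 3. By Lemma 5 and (7), $\Psi_{\rm p}<\Psi_{\rm d}\le2\Psi_{\rm p}$ for $\lambda>0$. The ratios $\Psi_{\rm p}/\lambda$ and $\Psi_{\rm d}/\lambda$ tend to $1/2$ and $1$ at zero, and both vanish at infinity. This gives $\alpha_{\rm p}<\alpha_{\rm d}\le2\alpha_{\rm p}$.

At $f=1/2$ we have $\Psi_{\rm d}=2\Psi_{\rm p}$ and $\Psi_{\rm d}'=\langle\cosh^{-4}(x/2)\rangle\le1$. So $\alpha_{\rm d}=1/2$ and $\alpha_{\rm p}=1/4$. Monotonicity of $\alpha_{\rm p}$ in $f$ is immediate from (2).

Now let $f\to0$, and fix $\varepsilon\in(0,1)$. For the lower bound, take $\ell^2=2(1+\varepsilon)\ln(1/f)$. Under the law tilted by $\Lambda$, we have $f\Lambda\to\infty$ in probability. The first average in (2) is therefore at least $(1-o(1))/f$.

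For the upper bound, call the second average in (2) $I(\ell)$, and distinguish three ranges.

- For $\ell\le1$, we have $I\le2(e^{\ell^2}-1)\le4\ell^2$.
- For $1\le\ell^2\le2(1-\varepsilon)\ln(1/f)$, we have $I\le2+2f^{\varepsilon-1}\langle\Lambda^{1+\varepsilon}\rangle\le2+2f^{-1+\varepsilon^3}$.
- For larger $\ell$, the bound $\Psi_{\rm d}\le1$ gives $I\le1/(f(1-f))$.

Only the last range contributes at leading order. Letting $\varepsilon\to0$ completes the proof. ∎

## Conclusions

Under (H1)–(H4), the maximal capacity for stable persistent activity is $\alpha_{\rm p}$. Additional excitatory and inhibitory populations cannot improve on it. Neither can chaos or oscillations, as long as the neurons are monotone.

Once the transfer function is optimized, the conflict between stability and capacity raised in [5] disappears, since every load below $\alpha_{\rm p}$ is reached stably. The optimal coding level near $0.27$ found in [5] concerns the continuous transition of one particular model. The maximal capacity has no such optimum and diverges as $f\to0$.

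For dense patterns, the two biological sign constraints have different consequences. Dale's law halves the upper bound through (6), and no dynamics in the class recovers this loss. Nonnegative rates halve it again, but a rhythm recovers that factor by cancelling the quenched noise of the baseline activity. This advantage vanishes to leading order for sparse patterns.

All statements take $N\to\infty$ before time and connectivity. They do not give lifetimes at finite $N$ or capacities at positive $C/N$, and they do not cover learning rules with forgetting. The clock in Theorem 2(b) is supplied from outside, and we do not know whether a self-generated rhythm reaches $\alpha_{\rm d}$.
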